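# Efficient Discrimination without Efficient Learning: A Cryptographic Separation under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of stochastic rules is PAD (Probably Almost Discriminatively)-learnable if, given any null rule, one can decide in polynomial time whether examples come from the null or from an unknown member of the class far from it. Yamanishi (1995) conjectured that this is weaker than PAC-learnability.

We prove a representation-independent form of the conjecture for the uniform instance distribution, under either of two assumptions: worst-case hardness of repeated squaring modulo a composite, or subexponentially secure indistinguishability obfuscation and one-way functions. Our class consists of rules with polynomial-size circuits, and it is PAD-learnable from random examples and values of the null rule. Yet no polynomial-time algorithm learns it with any constant advantage, even with membership queries and arbitrary hypotheses.

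Two unconditional results delimit the separation. For binary labels with probabilities bounded away from 0 and 1, distribution-free PAD-learning is equivalent to improper PAC-learning. Relative to a random oracle, query-efficient discrimination implies query-efficient learning of a randomly drawn target.

**Keywords:** Computational learning theory, stochastic rule, PAD-learning, identity testing, self-reducibility

## 1. Introduction

### 1.1. Basic problem

Suppose that someone proposes a probabilistic model for a source of labeled examples. If the model is wrong, we would like to expose it by a statistical test. If we can do so efficiently for every wrong model, can we also find a correct model efficiently?

Yamanishi (1995) formalized the testing task as PAD-learning. A discrimination algorithm receives a null rule and a sequence of examples. It must accept when the null produced the examples, and reject when they came from a member of a target class that is far from the null. He showed that, under some conditions, a PAC-learning algorithm gives such a test. He conjectured that the converse fails, and posed the separation as his second open problem.

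There is a natural argument against the conjecture. A test that rejects the current hypothesis reveals a direction in which to improve it, and polynomially many improvements reach the target. However, the improved hypothesis runs the test, and the test may evaluate the previous hypothesis at several points. The cost of evaluation can therefore grow exponentially with the number of improvements. The question is whether this growth is avoidable when the target itself has a small circuit.

### 1.2. Purposes of this paper

Our first purpose is to show, under cryptographic assumptions, that the growth cannot always be avoided. We want a separation in which every target is easy to evaluate and the learner may output any circuit. The difficulty then lies entirely in finding a hypothesis.

Our second purpose is to identify settings in which no such separation exists. These explain why we fix the instance distribution, and why we assume more than a one-way function.

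### 1.3. Related work

Vadhan (2017) and Kothari & Livni (2018) proved equivalences between learning and distinguishing structured labels from random ones. Iterative improvement against a family of tests appears in Trevisan, Tulsiani & Vadhan (2009). Casacuberta et al. (2026) relate indistinguishable modeling to agnostic learning. Section 4 is a short application of this line of ideas.

The closest work is that of Dwork et al. (2021) on outcome indistinguishability. They distinguish tests that see a predictor only on the sample from tests that may query it anywhere. For the latter they show, assuming for example BPP ≠ PSPACE, that it can happen that no efficient predictor passes. We borrow their idea of checking a predictor level by level. Their true rule computes a hard function that need not have small circuits, so it gives no separation for efficiently computable targets.

Our hardness proof uses the bootstrapping argument of Impagliazzo & Wigderson (2001). The new ingredient is a self-reducible sequence of functions that is hard to compute although every member has a small circuit. We give two constructions:

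- The first uses the time-lock function of Rivest, Shamir & Wagner (1996).
- The second hides the random self-reduction of the permanent (Lipton, 1991) inside an obfuscated program. It uses punctured programs (Sahai & Waters, 2014) and pebbling hybrids (Hemenway et al., 2016; Garg & Srinivasan, 2018). The comparison of a dummy computation with a hard one follows Bitansky et al. (2016).

The random-oracle argument uses the heavy-query method of Impagliazzo & Rudich (1989) and Barak & Mahmoody (2009).

### 1.4. Summary of results

Our main result assumes either that repeated squaring is hard (Assumption S) or that subexponentially secure obfuscation and one-way functions exist (Assumption O). It gives a class of rules with values in $\{1/4,3/4\}$, on instances of length $\mathrm{poly}(n)$, with the following properties under the uniform distribution (Theorems 7–9).

1. Every rule has a polynomial-size circuit.
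2. The class is PAD-learnable against every null rule, given only an oracle for the null.
3. No polynomial-time algorithm, even with membership queries, finds a circuit that predicts the more likely label on a $1/2+1/n$ fraction of the instances.

Under either assumption, we also obtain efficiently computable distributions that admit polynomial-time identity testing but whose probabilities cannot be learned in polynomial time (Corollary 11).

For binary rules bounded away from 0 and 1, such a separation is impossible if the test must work for every instance distribution. It is also impossible if the test reads the null only at the sampled instances (Theorem 4). Yamanishi's original formulation is distribution-free and requires hypotheses from the target class. In that formulation his conjecture holds if RP ≠ NP, but only because of the restriction on hypotheses (Corollary 5).

Finally, relative to a random oracle, a test making polynomially many queries yields a learner making polynomially many queries for a randomly drawn target (Theorem 12).

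### 1.5. Organization of paper

Sections 2 and 3 give definitions and tools. Section 4 treats the distribution-free case, Section 5 proves the separation, and Section 6 treats random oracles. Section 7 lists open issues.

## 2. PAD-learning and PAC-learning models

For each $n$, the domain $\mathcal X$ is a finite set whose elements have length $\mathrm{poly}(n)$. Labels lie in $\{0,1\}$. We identify a stochastic rule with the function $p(x)=P(1\mid x)$. For a distribution $Q$ on $\mathcal X$, we write $Qp$ for the law of one example, $\langle f,g\rangle=E_Q[fg]$, and $\|f\|^2=\langle f,f\rangle$.

Fix an integer $\gamma\ge4$, and let $\mathcal C_\gamma$ be the set of rules with values in $[1/\gamma,1-1/\gamma]$. On this set the Kullback-Leibler divergence $d$ satisfies
$$2\|p-p^*\|^2\le d(p,p^*)\le2\gamma\|p-p^*\|^2 .$$
We may therefore use squared distance throughout. We ignore exponentially small errors due to finite precision.

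**Definition 1 (PAD-Learnability).** A class $\mathcal C\subset\mathcal C_\gamma$ is *PAD-learnable under $Q$* if there is a randomized polynomial-time algorithm that receives $n,\varepsilon,\delta$, a null rule $p^*\in\mathcal C_\gamma$, and $m=\mathrm{poly}(n,1/\varepsilon,1/\delta)$ examples, and satisfies the following.

- (Type 1 error) It rejects examples from $Qp^*$ with probability at most $\delta$.
- (Type 2 error) It accepts examples from $Qp$ with probability at most $\delta$ whenever $p\in\mathcal C$ and $\|p-p^*\|^2>\varepsilon$.

The algorithm is *local* if it uses $p^*$ only through its values at the $m$ sampled instances.

**Definition 2 (PAC-Learnability).** The class $\mathcal C$ is *PAC-learnable under $Q$* if a polynomial-time algorithm, given examples from $Qp$ for any $p\in\mathcal C$, outputs a circuit $h\in\mathcal C_\gamma$ such that $\|p-h\|^2\le\varepsilon$ with probability at least $1-\delta$. The algorithm is *proper* if it outputs a member of $\mathcal C$ in that class's own representation.

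In either definition, *distribution-free* means that one algorithm works for every $Q$. Distribution-free PAD-learnability is Yamanishi's polynomial-time notion under the $\mathcal C_\gamma$-constraint, with both error bounds equal to $\delta$.

His definition leaves the presentation of $p^*$ open. In Section 4 the test may receive a circuit for $p^*$ and use time polynomial in its size. In Sections 5 and 6 the test has only an oracle for $p^*$.

## 3. Preliminaries

We begin with the standard hybrid argument.

**Lemma 3.** *Let an algorithm with null $p^*$ reject $m$ examples from $Qp$ with probability $a$, and $m$ examples from $Qp^*$ with probability $a^*$. Choose $i$ uniformly from $\{1,\dots,m\}$. Fill the positions before $i$ with examples from $Qp$ and those after $i$ with examples from $Qp^*$, and draw the algorithm's coins. Let $A(x,y)$ indicate rejection when position $i$ holds $(x,y)$, and put $g(x)=A(x,1)-A(x,0)$. Then $|g|\le1$ and*
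$$E\langle p-p^*,g\rangle=(a-a^*)/m .$$

*Proof.* For fixed $i$, the expectation is the change in rejection probability when position $i$ is switched from $Qp^*$ to $Qp$. These changes sum to $a-a^*$. □

Either of the following assumptions suffices for the separation.

**Assumption S.** No randomized polynomial-time algorithm computes $x^{2^{2^i}}\bmod N$ for all $n$-bit products $N$ of two distinct odd primes, all units $x$ modulo $N$, and all $i\le n$.

This is a worst-case assumption about total running time. It is implied by the security of the time-lock puzzle of Rivest, Shamir & Wagner (1996).

**Assumption O.** For some $c\in(0,1]$, the following polynomial-time objects exist. Here "indistinguishable" means that every polynomial-size circuit family has advantage at most $2^{-\lambda^c}$ for all large security parameters $\lambda$.

- An obfuscator $\mathcal O$ that preserves the function computed by a circuit. Obfuscations of equivalent circuits of the same size are indistinguishable.
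- A puncturable pseudorandom function $F_K$ with $\lambda$-bit outputs. For any polynomial-size set of inputs, a punctured key evaluates $F_K$ off that set. Given this key, the values on the set are indistinguishable from uniform.
- A generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose output is indistinguishable from uniform.

The last two objects follow from subexponentially secure one-way functions. See Jain, Lin & Sahai (2021) for a construction of obfuscation. Assumption O implies NP ⊄ BPP.

## 4. PAD-learnability and PAC-learnability: Distribution-free case

This section shows that a separation must use values of the null away from the sample, and that a distribution-free test gains nothing from such values.

**Theorem 4.** *Let $\mathcal C\subset\mathcal C_\gamma$.*

*(A) For any $Q$, the class $\mathcal C$ is PAC-learnable under $Q$ if and only if it is PAD-learnable under $Q$ by a local algorithm.*

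*(B) The class $\mathcal C$ is distribution-free PAC-learnable if and only if it is distribution-free PAD-learnable.*

*Proof of (A).* Given a learner, run it with accuracy $\varepsilon/4$, enforcing its time bound, and obtain $h$. On fresh examples, average $(Y-p^*(X))(h(X)-p^*(X))$. Under the null the mean is zero. If $\|p-p^*\|^2>\varepsilon$ and learning succeeded, the mean is
$$\langle p-p^*,h-p^*\rangle\ge\|p-p^*\|\,(\|p-p^*\|-\|p-h\|)\ge\varepsilon/2 .$$
By Hoeffding's inequality, rejecting above $\varepsilon/4$ gives a local test.

Conversely, take a local test with error $1/3$ and sample size $m$. Put $\eta=1/(12m)$ and start with $h=1/2$.

Suppose that $\|p-h\|^2>\varepsilon$. Lemma 3, with null $h$, gives a random $g$ whose expected correlation with $p-h$ is at least $4\eta$. Hence $\langle p-h,g\rangle\ge2\eta$ with probability at least $2\eta$.

Draw polynomially many such functions $g$, and estimate each correlation within $\eta/2$ from fresh examples. If no estimate reaches $3\eta/2$, output $h$. With high probability this happens only when $\|p-h\|^2\le\varepsilon$. Otherwise we have found a $g$ with $\langle p-h,g\rangle\ge\eta$. Replace $h$ by $h+\eta g$, clipped to $[1/\gamma,1-1/\gamma]$. This lowers $\|p-h\|^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ rounds.

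Since the test is local, $g(x)$ is computed from $x$, the single value $h(x)$, and constants. Each round therefore adds only polynomially many gates to the circuit for $h$. □

*Proof of (B).* The reductions in (A) do not depend on $Q$. It thus suffices to make a distribution-free test local.

Let the test use $m$ examples for accuracy $\varepsilon/2$ and error $\delta/2$. Draw
$$M\ge4m^2/\delta+2\varepsilon^{-2}\ln(4/\delta)$$
examples, and let $Q'$ be the empirical distribution of their instances. Let $p'$ equal $p^*$ on these instances and $1/2$ elsewhere. It is given by a table of size $M$. Choose $m$ indices independently and uniformly, and run the test with null $p'$ on the corresponding examples.

The indices are distinct except with probability $\delta/4$. Conditionally on the $M$ instances, the test's input is therefore within total variation $\delta/4$ of independent examples with instance distribution $Q'$.

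Under the null, the rule agrees with $p'$ on the support of $Q'$. Under an alternative $p$, Hoeffding's inequality gives $E_{Q'}(p-p')^2>\varepsilon/2$ except with probability $\delta/4$. Both error probabilities are thus at most $\delta$, and the new test is local. □

**Corollary 5.** *If RP ≠ NP, some class is distribution-free PAD-learnable but has no proper distribution-free PAC-learning algorithm.*

*Proof.* Take the rules $1/4+c/2$, where $c$ is a 3-term DNF formula. Such formulas can be written in 3-CNF, which is learnable under classification noise of rate $1/4$ (Angluin & Laird, 1988). Theorem 4 gives PAD-learnability.

Two of these rules have squared distance $\Pr[c\ne c']/4$. After adding label noise, a proper learner would therefore properly learn 3-term DNF. This implies RP = NP (Pitt & Valiant, 1988). □

## 5. PAD-learnability and PAC-learnability: Uniform-distribution case

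We first isolate the structure needed for a separation, and then construct it from each assumption.

### 5.1. Separation from ladders

**Definition 6 (Ladder).** A *ladder* specifies polynomials $\ell=\ell(n)$ and $r=r(n)$ and, for each $n$:

- a set of keys $\kappa\in\{0,1\}^\ell$;
- a product $Z$ of polynomially many sets of polynomial size;
- functions $g_{\kappa,i}:Z\to\{0,1\}$ for $0\le i\le n$, with $g_{\kappa,0}=0$.

We require two properties.

(L1) There is a randomized polynomial-time oracle algorithm Step such that, whenever $W$ differs from $g_{\kappa,i-1}$ on at most a $1/r$ fraction of $Z$,
$$\Pr[\mathrm{Step}^W(\kappa,i,z)=g_{\kappa,i}(z)]\ge2/3\qquad\text{for every }z\in Z .$$

(L2) Every $g_{\kappa,i}$ has a circuit of size $\mathrm{poly}(n)$.

The ladder is *hard* if no randomized polynomial-time algorithm computes $g_{\kappa,i}(z)$ from $(\kappa,i,z)$ for all keys $\kappa$ and all $i,z$.

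Given a ladder, put $B=4n(n+\ell)$, $k=4rn^2$, and $\mathcal X=\{1,\dots,B\}\times Z^k$. For a key $\kappa$ and $1\le j\le n$, define
$$c_{\kappa,j}(a,z_1,\dots,z_k)=\begin{cases}g_{\kappa,a}(z_1),&a\le j,\\0,&j<a\le n,\\\kappa_{a-n},&n<a\le n+\ell,\\g_{\kappa,j}(z_1)\oplus\dots\oplus g_{\kappa,j}(z_k),&a>n+\ell.\end{cases}$$
We call $a$ the *block* of the instance. The blocks in the last case are *parity blocks*, and their total mass is $1-1/(4n)$.

Let $\mathcal C$ consist of the rules $p_{\kappa,j}=1/4+c_{\kappa,j}/2$. In Yamanishi's terms, these are rules with finite partitioning into two cells. By (L2), they have polynomial-size circuits.

**Theorem 7.** *For any ladder, the following hold under the uniform distribution on $\mathcal X$.*

*(A) Discrimination. The class $\mathcal C$ is PAD-learnable with oracle access to the null. The test permits any null with values in $[0,1]$, and its Type 1 bound holds under every instance distribution.*

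*(B) Hardness of Learning. Suppose that an algorithm runs in time $T(n)$ with membership queries to $c_{\kappa,j}$. Suppose that for every $\kappa,j$, with probability at least $2/3$, it outputs a circuit agreeing with $c_{\kappa,j}$ on at least a $1/2+1/n$ fraction of $\mathcal X$. Then the ladder can be computed in randomized time $\mathrm{poly}(n,T(n))$. In particular, if the ladder is hard, then $\mathcal C$ is not PAC-learnable, even for $\varepsilon=1/64$.*

*Proof of (A).* The test first estimates $\kappa$ by taking the majority label in each of the blocks $n+1,\dots,n+\ell$. If the target is $p_{\kappa,j}$, polynomially many examples give the correct key with probability at least $1-\delta/2$. We enforce the time bound on Step, so an invalid estimate under the null is harmless.

For each $i\le n$, define a randomized guess $\hat g_i(z)$ as follows. Choose $z_2,\dots,z_k$ uniformly, and run Step with the estimated key and the oracle
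$$W(z')=\mathbf 1[p^*(i-1,z',z_2,\dots,z_k)>1/2].$$
For $i=1$, use $W=0$. Let $\hat g_i(z)$ be the majority of polynomially many independent repetitions.

Let $b$ range over the following $2n+2$ guesses for a block: the constants 0 and 1, the functions $\hat g_i(z_1)$, and the functions $\bigoplus_t\hat g_i(z_t)$. For each block $a$ and guess $b$, put
$$u_{a,b}(X)=\mathbf 1[X\text{ lies in block }a]\,\bigl(1/4+b(X)/2-p^*(X)\bigr).$$
Let $\theta=\min\{\varepsilon,1/(160r)\}$. Using fresh examples and fresh coins, the test averages $(Y-p^*(X))u_{a,b}(X)$ for each pair $(a,b)$. It rejects if some average exceeds $\theta/(4B)$.

Under the null, every summand has mean zero conditionally on $X$ and the coins. Hoeffding's inequality and a union bound give the Type 1 guarantee.

Now let the target be $p=p_{\kappa,j}$ with $\|p-p^*\|^2>\varepsilon$, and suppose that the key was recovered. Write $e_a$ for the mean of $(p-p^*)^2$ on block $a$. We claim that, for $i\le j$,
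$$i=1\ \text{ or }\ e_{i-1}\le\theta\quad\Longrightarrow\quad\hat g_i(z)=g_{\kappa,i}(z)\tag{1}$$
for each $z$, except with exponentially small probability.

For $i=1$, this follows directly from (L1). For $i>1$, the oracle $W$ can be wrong only where $|p-p^*|\ge1/4$. Its expected error rate is thus at most $16\theta\le1/(10r)$. By Markov's inequality, (L1) applies with probability at least $9/10$. Each repetition is then correct with probability at least $3/5$, which proves (1).

Let $a$ be the first block with $e_a>\theta$. Such a block exists because the average of the $e_a$ exceeds $\varepsilon$. One of our guesses is correct on this block:

- If the target is constant on it, a constant guess is correct.
- If $a\le j$, apply (1) with $i=a$.
- If it is a parity block, apply (1) with $i=j$.

For this guess the statistic has mean $e_a/B$, up to an exponentially small error, and hence mean at least $\theta/(2B)$. Hoeffding's inequality gives the Type 2 guarantee. □

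*Proof of (B).* Given $\kappa$, we successively build circuits $W_0,\dots,W_n$ such that $W_j$ differs from $g_{\kappa,j}$ on at most a $1/r$ fraction of $Z$. All their sizes will be bounded by one polynomial in $n$ and $T(n)$. Start with $W_0=0$.

Suppose that $W_0,\dots,W_{j-1}$ have been built. By (L1) and repetition, we can evaluate $g_{\kappa,1},\dots,g_{\kappa,j}$ at any point with negligible error. We can therefore simulate examples and membership queries for $c_{\kappa,j}$.

A successful run of the learner has agreement at least $1/2+3/(4n)$ on the parity blocks. Run it $n$ times, estimate each agreement within $1/(8n)$, and keep the best circuit $h$. With high probability, its agreement on the parity blocks is at least $1/2+1/(2n)$.

For a uniform parity block $a$, put
$$\phi(z_1,\dots,z_k)=E_a\bigl[(-1)^{(h\oplus c_{\kappa,j})(a,z_1,\dots,z_k)}\bigr],\qquad\phi_t(z)=E[\phi\mid z_t=z].$$
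Then $E\phi\ge1/n$. The functions $\phi_t(z_t)-E\phi$ are mutually orthogonal projections of $\phi$, so $\sum_t\mathrm{Var}\,\phi_t\le1$. By convexity, $\bar\phi(z)=k^{-1}\sum_t\phi_t(z)$ has variance at most $1/k$. Chebyshev's inequality gives
$$\Pr_z[\bar\phi(z)<1/(2n)]\le4n^2/k=1/r.\tag{2}$$

Choose a parity block $a$, a position $t$, and all coordinates other than $z_t$ at random. Compute the parity of $g_{\kappa,j}$ on those other coordinates, and store this one bit. To predict $g_{\kappa,j}(z)$, put $z$ in position $t$, evaluate $h$, and add the stored bit modulo 2. Over the random choices, this prediction is correct with probability $(1+\bar\phi(z))/2$.

Let $W_j$ be the majority of $O(n^2(n+\ln|Z|))$ independently chosen predictors of this kind. With high probability, it is correct simultaneously for all $z$ with $\bar\phi(z)\ge1/(2n)$. By (2), it has the required accuracy.

The circuit $W_j$ consists of copies of $h$, stored constants, and a majority. It contains none of the earlier circuits, so its size bound does not depend on $j$. The whole construction thus takes time $\mathrm{poly}(n,T(n))$, after which Step computes every $g_{\kappa,i}$.

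Finally, thresholding a rule of squared error $1/64$ at $1/2$ predicts $c_{\kappa,j}$ with error at most $1/4$. This proves the last assertion. □

### 5.2. A ladder from repeated squaring

**Theorem 8.** *Assumption S implies that a hard ladder exists.*

*Proof.* The keys are the moduli $N$ of Assumption S. Let $Z=\{0,1\}^n\times\{1,\dots,n\}$ and $E_i=2^{2^i}$. For $i\ge1$, let $g_{N,i}(x,b)$ be bit $b$ of $x^{E_i}\bmod N$ if $x$ is coprime to $N$, and 0 otherwise.

A circuit can store $E_i\bmod\varphi(N)$, which proves (L2). Hardness is Assumption S.

For (L1), level 1 is computed directly. For $i>1$, write $E=E_{i-1}$, so that $x^{E_i}=(x^E)^E$. To compute $y^E$ for a unit $y$, choose a uniform unit $u$ and use
$$y^E=(yu)^E\,(u^E)^{-1}\pmod N.$$
Step thus needs four $E$th powers. As long as the earlier answers are correct, each is requested at a uniform unit.

Units below $N$ form at least a quarter of the $n$-bit strings, and each power takes $n$ oracle queries. The failure probability is therefore at most $16n/r$. Take $r=48n$. □

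### 5.3. A ladder from obfuscation

The next ladder consists of pseudorandom tags. A public program releases a tag when it is shown suitable tags from the previous level. We prove that a shortcut through this program would compute the permanent.

**Theorem 9.** *Assumption O implies that a hard ladder exists.*

*Proof.* Let $\mathbb F$ be a field of characteristic 3 with $n<|\mathbb F|\le3n$. A *node of level $i$* is a matrix $w\in\mathbb F^{i\times i}$, where $1\le i\le n$. Its *value* $v(w)$ is its permanent.

For $i\ge2$, a *direction* is a matrix $R\in\mathbb F^{(i-1)\times(i-1)}$. The *predecessors* of $w$ in direction $R$ are the matrices $w^{(j)}+tR$. Here $w^{(j)}$ ranges over the $i$ minors along the first row, and $t$ ranges over $i$ fixed nonzero field elements. A node of level 1 has one direction and no predecessors.

The permanent of $w^{(j)}+tR$ has degree at most $i-1$ in $t$. Interpolation at $t=0$, followed by expansion along the first row, therefore computes $v(w)$ from $w$ and the values of its predecessors. For uniform $R$, each predecessor is uniform.

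Let $\lambda=\lceil n^{4/c}\rceil$. We call $F_K(w)$ the *tag* of $w$. The program $\Pi_K$ takes a node $w$, a direction $R$, and a string $\tau_e$ for each predecessor $w_e$. It outputs $F_K(w)$ if
$$G(\tau_e)=G(F_K(w_e))\quad\text{for all }e,$$
and $\bot$ otherwise. All programs in this proof are padded to one polynomial size.

The keys of the ladder are the possible outputs $\kappa$ of $\mathcal O(\Pi_K)$, padded to a common length. By induction on the level, $\kappa$ determines all tags. Put $Z=\mathbb F^{n\times n}\times\{1,\dots,\lambda\}$. For $i\ge1$, let $g_{\kappa,i}(A,b)$ be bit $b$ of the tag of the upper left $i\times i$ corner of $A$.

Storing $K$ proves (L2). For (L1), choose $R$ uniformly and extend each predecessor to a uniform $n\times n$ matrix. Read its tag from the oracle, and run $\kappa$. The failure probability is at most $n^2\lambda/r$, so any polynomial $r\ge3n^2\lambda$ suffices.

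To prove hardness, consider a second program $\Pi'_{K'}$, whose tags carry field elements. It *decodes* $\tau_e$ as the first $v_e\in\mathbb F$ such that
$$G(\tau_e)=G(F_{K'}(w_e,v_e)).$$
If some string cannot be decoded, it outputs $\bot$. Otherwise it applies the interpolation formula to the $v_e$, obtains an element $v$, and outputs $F_{K'}(w,v)$.

**Lemma 10.** *For any choice of nodes $w^*$, one for each $n$, polynomial-size circuits have negligible advantage in distinguishing*
$$\bigl(\mathcal O(\Pi_K),\,F_K(w^*)\bigr)\quad\text{from}\quad\bigl(\mathcal O(\Pi'_{K'}),\,F_{K'}(w^*,v(w^*))\bigr).$$

*Proof of Lemma 10.* Order the nodes by increasing level, and lexicographically within a level. A *state* specifies a final segment of this order, whose nodes are *finished*, and a list of *marked* unfinished nodes. For each marked node $w$, the list stores $v(w)$, a counter over the directions, and a flag saying whether $w$ is *sealed*.

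The program of a state contains independent keys $K,K'$. It checks a string $\tau$ presented for a predecessor $u$ as follows.

- If $u$ is finished, it requires $G(\tau)=G(F_K(u))$.
- If $u$ is sealed, it requires $G(\tau)=G(F_{K'}(u,v(u)))$, and decodes $\tau$ as $v(u)$.
- Otherwise it decodes $\tau$ as $\Pi'_{K'}$ does.

If a check fails, the output is $\bot$. Otherwise the output for node $w$ and direction $R$ is:

- $F_K(w)$, if $w$ is finished;
- $F_{K'}(w,v(w))$, if $w$ is marked and its counter has passed $R$;
- the output computed from the decoded values as in $\Pi'_{K'}$, in all other cases.

This is well defined because an unfinished node has no finished predecessors.

The experiment for a state outputs the obfuscation of its program and one string. The string is $F_K(w^*)$ if $w^*$ is finished, and $F_{K'}(w^*,v(w^*))$ otherwise. Up to equivalence of programs, the empty state gives the second distribution in the lemma, and the state with every node finished gives the first.

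We connect these states by four kinds of move.

*Mark.* Mark an unfinished node, with counter zero. The function computed by the program is unchanged.

*Advance.* If all predecessors of $w$ in the next direction are sealed, advance the counter of $w$. Accepted strings in this direction decode to the true values, so the interpolation formula already gives $v(w)$. Again the function is unchanged.

*Seal.* If the counter of $w$ has passed every direction, seal $w$. The strings $F_{K'}(w,v)$ with $v\ne v(w)$ are now never output by the program or the experiment. They enter only through their images under $G$. Puncture $K'$ at these points and store the images, which preserves the function. Replace the strings by uniform ones, and then replace their images by uniform $2\lambda$-bit strings. Except with probability $|\mathbb F|2^{-\lambda}$, none of these lies in the range of $G$. Deleting the corresponding comparisons and restoring the full key then preserves the function.

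*Finish.* If $w$ is sealed and is the last unfinished node, finish it and remove it from the list. All nodes of the next level are finished, so the decoded value of $w$ is never used. The string $F_K(w)$ is also unused. Puncture $K'$ at $(w,v(w))$ and $K$ at $w$, and store the one remaining tag of $w$. Replace this tag by a uniform string and then by $F_K(w)$. If $w=w^*$, make the same replacement in the experiment's output. Finally, restore the keys.

Each move uses polynomially many instances of the security properties in Assumption O. The stored permanents are supplied to the reductions as nonuniform advice. As long as the list has polynomial length, a move or its reverse changes the acceptance probability of a distinguisher by at most $\mathrm{poly}(n)2^{-\lambda^c}$.

It remains to schedule the moves. Suppose that $w$ is unfinished and unmarked, and that no node of lower level is marked. To seal $w$, first mark it. Then, for each direction in turn:

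1. recursively seal the distinct predecessors in that direction;
2. advance the counter of $w$;
3. undo step 1 by reversing its moves.

Finally apply Seal to $w$. This procedure leaves no node of lower level marked. At most $n^2$ nodes per level are marked at any time, so the list has length at most $n^3$. The number $M_i$ of moves for a node of level $i$ satisfies
$$M_i\le|\mathbb F|^{n^2}(2n^2M_{i-1}+1)+2,\qquad M_0=0.$$

Now seal and finish every node, in decreasing order. This takes $2^{O(n^3\ln n)}$ moves. Since $\lambda^c\ge n^4$, the total advantage is negligible. □

Suppose that a polynomial-time algorithm computes the ladder. Given $\mathcal O(\Pi_K)$ and any $n\times n$ matrix $w^*$, it finds $F_K(w^*)$ with high probability. By Lemma 10, when given $\mathcal O(\Pi'_{K'})$ instead, it finds $F_{K'}(w^*,v(w^*))$ with high probability.

We can choose $K'$ ourselves and compare the output with the $|\mathbb F|$ strings $F_{K'}(w^*,v)$. These are distinct except with negligible probability, so the comparison reveals $v(w^*)$. The permanent modulo 3 is therefore computable in randomized polynomial time. This implies NP ⊂ BPP (Valiant, 1979; Valiant & Vazirani, 1986), contradicting Assumption O. □

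### 5.4. Identity testing of distributions

Treating a whole example as one observation gives a separation for distributions. The null may now have any marginal on $\mathcal X$.

**Corollary 11.** *Under Assumption S or O, there is a class of distributions, each sampled and evaluated by polynomial-size circuits, with the following properties.*

*(A) Given an oracle for the probabilities of any null distribution $\mu^*$, a polynomial-time test distinguishes samples of $\mu^*$ from samples of any class member at total variation distance greater than $\varepsilon$.*

*(B) No polynomial-time algorithm learns, from samples of an arbitrary class member, a circuit for the probabilities of a distribution within total variation distance $1/32$ of it.*

*Proof.* Take the distributions $Up$, where $p\in\mathcal C$ and $U$ is uniform on $\mathcal X$. Write $\mu^*=Q^*p^*$, setting $p^*=1/2$ where $Q^*=0$. If the distance exceeds $\varepsilon$, then either $\mathrm{TV}(U,Q^*)>\varepsilon/2$ or $E_U|p-p^*|>\varepsilon/2$.

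For the first case, let $S=\{x:Q^*(x)<U(x)\}$. We can estimate $Q^*(S)=E_U[\mathbf 1_SQ^*/U]$, since the integrand lies in $[0,1]$. Reject if the sample frequency of $S$ exceeds this estimate by $\varepsilon/4$.

For the second case, use Theorem 7(A) with accuracy $\varepsilon^2/4$. Its Type 1 bound holds under $Q^*$. Running both tests proves (A).

For (B), a distribution within $1/32$ of $Up$ has a conditional rule $h$ with $E_U|p-h|\le1/16$. Thresholding $h$ gives error at most $1/4$, contradicting Theorem 7(B). □

## 6. PAD-learnability and PAC-learnability: Random-oracle case

One-way functions suffice for many hardness results in learning theory. This section shows that an ideal hash function, used as a black box, does not separate discrimination from learning for randomly drawn targets.

Let $H$ be a uniformly random oracle, and fix $Q$. A key $s$ is drawn from a known distribution independently of $H$. The rule $p_s^H\in\mathcal C_\gamma$ is evaluated with at most $t\ge1$ queries to $H$. A key generator that queries $H$ can be included in this evaluation. We count examples and oracle queries, and allow unlimited other computation.

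**Theorem 12.** *Suppose that, for every $H$, a test for $\{p_s^H\}$ has accuracy $\varepsilon$ and both error probabilities at most $\delta/4$. Suppose that it uses $m$ examples and at most $q$ queries to $H$ and the null.*

*Then a learner using $\mathrm{poly}(m,q,t,1/\delta)$ examples and queries outputs a rule $h^H$ such that $\|p_s^H-h^H\|^2\le\varepsilon$ with probability at least $1-2\delta$. The probability is over $s$, $H$, the examples, and the learner's coins. Evaluating $h^H$ also takes $\mathrm{poly}(m,q,t,1/\delta)$ queries.*

*Proof.* Write $p=p_s^H$, and put
$$\xi=\frac{\delta^2}{64m^2},\qquad R=\lceil4/\xi^2\rceil,\qquad L=(2q+m+3)Rt,\qquad\eta=\frac{\xi}{4L}.$$

In round $j=0,1,\dots$, the learner holds $jm$ examples. Let $\sigma_j$ consist of $s$ and the table of oracle queries and answers used to evaluate $p$ on their instances. The learner does not see $\sigma_j$.

While some unqueried point belongs to this table with conditional probability at least $\eta$, given the learner's view, the learner queries it. Let $V_j$ be the resulting view, including all earlier rounds.

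For a possible value $\sigma$ of $\sigma_j$, let $p_\sigma^H$ be the rule evaluated with the key in $\sigma$ and with $H$ overwritten by the table in $\sigma$. The learner draws $R$ independent values $\sigma$ from the conditional law of $\sigma_j$ given $V_j$. It lets $h_j$ be the average of the corresponding rules $p_\sigma^H$. Evaluating $h_j$ costs at most $Rt$ queries, regardless of $j$.

**Lemma 13.** *Let $u(x)\in[-1,1]$ be computed with oracle $H$ from $x$, $V_j$, these $R$ draws, and independent randomness. If evaluating $u$ and $h_j$ takes at most $L$ queries in total, then*
$$|E\langle p-h_j,u\rangle|\le\xi .$$

*Proof of Lemma 13.* Condition on $V_j$. Let $H_0$ be a uniform oracle consistent with $V_j$ and independent of $\sigma_j$. Given $V_j$ and $\sigma_j$, all unrecorded entries of $H$ are uniform. We may therefore take $H$ to be $H_0$ overwritten by $\sigma_j$, in which case $p=p_{\sigma_j}^{H_0}$.

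Evaluate $u$ and $h_j$ at a fresh instance using $H_0$. Their queries are independent of $\sigma_j$. Each query not recorded in $V_j$ lies in the table of $\sigma_j$ with probability less than $\eta$. Replacing $H$ by $H_0$ in these evaluations thus changes the expectation by at most $2L\eta=\xi/2$.

After this replacement, we may average over $\sigma_j$. This replaces $p(x)$ by $\bar p(x)=E_\sigma p_\sigma^{H_0}(x)$. Now $h_j(x)$ is an average of $R$ independent variables in $[0,1]$ with mean $\bar p(x)$. Hence $E|\bar p-h_j|\le R^{-1/2}\le\xi/2$. □

Suppose that $\Pr[\|p-h_j\|^2>\varepsilon]\ge\delta$. Apply Lemma 3 with null $h_j$, using the new examples of round $j+1$. It gives a function $g$ with
$$E\langle p-h_j,g\rangle\ge\frac{\delta(1-\delta/4)-\delta/4}{m}\ge\frac{\delta}{2m}.$$
Both $g$ and $h_{j+1}-h_j$ satisfy the conditions of Lemma 13 in round $j+1$.

Applying that lemma to $g$ gives $E\langle h_{j+1}-h_j,g\rangle\ge\delta/(4m)$. By the Cauchy-Schwarz inequality, $E\|h_{j+1}-h_j\|^2\ge4\xi$. Applying the lemma to $h_{j+1}-h_j$ then gives
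$$E\|p-h_j\|^2-E\|p-h_{j+1}\|^2=E\|h_{j+1}-h_j\|^2+2E\langle p-h_{j+1},h_{j+1}-h_j\rangle\ge2\xi.$$

Consequently, some round $j\le J=\lceil1/(2\xi)\rceil$ has $\Pr[\|p-h_j\|^2>\varepsilon]<\delta$. This index depends only on the specification of the problem, and the learner outputs the corresponding $h_j$.

Each query of the learner finds a new point of the final table with conditional probability at least $\eta$. That table has at most $Jmt$ points, so the expected number of queries is at most $Jmt/\eta$. Stopping after $Jmt/(\eta\delta)$ queries adds at most $\delta$ to the failure probability. □

Under Assumption O, our separation also holds for randomly drawn targets. Suppose that a polynomial-time learner fails with probability at most $1/(100n)$ for random $\kappa$ and uniform $j$. By Markov's inequality, with probability at least $0.97$ over $\kappa$, it succeeds with probability at least $2/3$ for every $j$. The reduction in Theorem 7(B) works key by key, and the proof of Theorem 9 then still computes the permanent. Under that assumption, the polynomial-time analogue of Theorem 12 is therefore false.

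## 7. Conclusion

For bounded binary stochastic rules, the answer to Yamanishi's question depends on what the test may do with the null. Local tests and distribution-free tests give efficient improper learners. Under the uniform distribution, a test can use a nearly correct part of the null to expose an incorrect part. Under Assumption S or O, this makes discrimination easier than learning, even for targets with small circuits.

Our separations are conditional, and the separating classes are constructed for the purpose. Three issues remain.

1) *Can a hard ladder be based on factoring or on learning with errors?* We know no reduction from either problem to Assumption S.

2) *Does a familiar class exhibit the separation?* By Theorem 4, its test would have to use both a restriction on the instance distribution and access to the null beyond its values on the sample.

3) *Can Corollary 11 exclude learning a sampler?* Our reduction needs a hypothesis whose probabilities can be evaluated.
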